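\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Conjugate Priors for Censored Demand:\\ A Resolution of the Braden--Freimer Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which demand distributions can be learned exactly from censored sales with a fixed number of statistics. Braden and Freimer (1991) showed that the newsvendor family $F_\theta(x)=1-e^{-\theta d(x)}$ has this property, and conjectured that no other family does. We first prove the conjecture for positive continuous densities on a connected parameter space of any dimension, without assuming differentiability. The proof starts from an asymmetry of the standard censored likelihood, also seen in the automatic compensation of Thompson Sampling found by Chen, Qin, Xu, Zhu and Zhang: every period adds exposure, but only an uncensored period adds a count. This asymmetry forces both the hazard rate and its logarithm to have finite rank, and we show that such a function is piecewise of rank one. The conclusion persists when demand depends on prices or features, and when the support moves with the parameter. We then turn to discontinuous, discrete and mixed distributions, where the conjecture fails, and list all families whose censored likelihood has exponential form. The same tools show that no unknown, price-dependent purchase probability admits a sufficient statistic of fixed dimension.
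\end{abstract}

\section{Introduction}

The repeated newsvendor is the standard model of a retailer who learns demand from sales. Each period ends in one of two ways:
\begin{enumerate}
\item Leftover: demand is below the stock and is seen exactly. Its likelihood is a density.
\item Stock-out: demand is only known to be at least the stock. Its likelihood is a survival probability.
\end{enumerate}
Exact Bayesian control is practical when both kinds of period can be absorbed into a fixed number of statistics. We call this property \textbf{``finite memory.''} Without stock-outs, every exponential family has it. With stock-outs, closed-form results rely on one example, the newsvendor family of Braden and Freimer \cite{BF}. They conjectured that there is no other; see the account in \cite{CM}. The statement is sometimes quoted as a fact, for instance in \cite{CQXZZ}, but we know of no proof. It is not a case of the Koopman--Pitman--Darmois theorem. That theorem constrains the density and the survival function separately, and the difficulty is to decide when the two constraints are compatible.

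A related structure appears in the analysis of Thompson Sampling (TS) by Chen, Qin, Xu, Zhu and Zhang \cite{CQXZZ}. In their Weibull model, the order is governed by a ratio of two sums. Every period adds to the numerator, the \textbf{``exposure,''} while only uncensored periods add to the denominator, the \textbf{``count.''} They use this asymmetry to show that stock-outs push later orders up. The same asymmetry is present in the standard censored likelihood. In any model, a stock-out contributes exposure alone, and an exact sale at the same level contributes the same exposure and one hazard factor. A finite memory must therefore store the two contributions separately. One is linear in the hazard rate and the other is linear in its logarithm, and very few models allow both.

\subsection{Main Contributions}

\subsubsection{The Conjecture for Continuous Demand}

\paragraph{\textbf{Two Statistics or No Fixed Number}}
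A model with positive continuous densities has finite memory if and only if it is a finite union of newsvendor families (Theorem~\ref{thm:main}). The parameter set is arbitrary. When it is connected and the likelihood is continuous on it, there is a single family, as conjectured. The Bayesian dynamic program of such a model thus has either a two-dimensional belief state or no continuous exact state of fixed dimension.

\paragraph{\textbf{Prices, Features and Unknown Supports}}
Theorem~\ref{thm:main} allows demand to depend on a continuous context such as price. Finite memory then forces the effect of the context on the hazard rate to be known in advance. Theorem~\ref{thm:support} rules out unknown endpoints, although they are compatible with finite memory for uncensored data.

\subsubsection{Classification for Arbitrary Demand}
Without continuity the conjecture is false, because the piecewise exponential models of survival analysis have conjugate priors. Theorem~\ref{thm:general} shows that piecewise constructions are the only exceptions. It covers discrete, mixed and singular distributions.

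\subsubsection{Other Feedback}
Theorem~\ref{thm:other} in Appendix~\ref{app:other} answers the same question for Poisson sales and for buy-or-leave feedback at posted prices, for every continuous link between price and demand.

\subsection{Related Work}

\paragraph{\textbf{Bayesian Inventory Literature}}
The closest work is \cite{BF}. It characterizes the families with fixed-dimensional sufficient statistics for \emph{purely censored} samples, and identifies the newsvendor subfamily for samples of both kinds. The censored half of our Key Step 1 is a version of that characterization. The newsvendor family is the basis of the exact analyses in \cite{LP,BDT,BCM,CK,CQXZZ}. Recent work avoids conjugacy through nonparametric estimators \cite{KM,HFZZ} or in-context learning \cite{MPPX}. Tobit and probit models have conjugate families whose dimension grows with the sample \cite{AFDZ}; our results show that a fixed dimension is impossible for them. The piecewise models in Theorem~\ref{thm:general} are classical \cite{Friedman,Hjort}. What is new there is that the list is complete.

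\paragraph{\textbf{Sufficiency and Functional Equations}}
The passage from fixed-dimensional sufficiency to exponential families goes back to Darmois, Koopman \cite{Koopman} and Pitman; see \cite{BNP} for continuous statistics. Lemma~\ref{lem:rank} is a version that needs no derivatives. It uses the Borsuk--Ulam theorem in the way familiar from nonlinear widths \cite{DHM}. Our main tool, Lemma~\ref{lem:rigid}, resembles functional transcendence results such as \cite{Ax}, but it applies to functions on arbitrary sets. Its dominant-term argument is the one used for logarithmic limit sets \cite{Bergman}.

\section{Model Setup and Finite Memory}

\subsection{Repeated Newsvendor Model}

An unknown parameter $\theta$ lies in a set $\Theta$. Period $t$ proceeds as follows:
\begin{enumerate}
\item A context $z_t\in\mathcal Z$, such as a price, and a stock level $y_t$ are chosen using past data.
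\item Demand $D_t$ is drawn from a density $f_\theta(\cdot\mid z_t)$ on an open interval $I\subseteq(0,\infty)$, which also contains $y_t$.
\item The retailer records $o_t=(x_t,z_t,\delta_t)$, where $x_t=\min\{D_t,y_t\}$ and $\delta_t=\mathbf 1[D_t<y_t]$.
\end{enumerate}
In the classical model $\mathcal Z$ is a single point. Write $X=I\times\mathcal Z$, $\xi=(x,z)$ and $S_\theta(\xi)=\Pp_\theta(D\ge x\mid z)$.

\begin{assumption}\label{ass:x}
The space $\mathcal Z$ is path-connected. For each $\theta$, the functions $f_\theta$ and $S_\theta$ are positive and continuous on $X$.
\end{assumption}

\begin{assumption}\label{ass:theta}
The set $\Theta$ is a connected topological space, and the likelihood of each observation is continuous in $\theta$.
\end{assumption}

\subsection{Preliminaries}

\noindent\textbf{Likelihood Function.}
Let $\lambda_\theta=f_\theta/S_\theta$ be the hazard rate and let $\Lambda_\theta=-\log S_\theta$, so that $\partial_x\Lambda_\theta=\lambda_\theta$. The likelihood of one observation has the familiar form
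\begin{equation}\label{eq:lik}
\log\Lik(\theta;\xi,\delta)=\delta\log\lambda_\theta(\xi)-\Lambda_\theta(\xi).
\end{equation}
The likelihood of a sample is the product over its observations. The policy contributes only factors that are free of $\theta$.

\vspace{2mm}
\noindent\textbf{Demand Distribution: Newsvendor Family.}
A set of parameters is a \emph{newsvendor family} if $\Lambda_\theta(\xi)=\kappa(\theta)d(\xi)$ on it, for some positive functions $\kappa$ and $d$. Equivalently, its hazard rates are proportional to one another. The likelihood of a sample is then proportional to $\kappa(\theta)^Ne^{-\kappa(\theta)E}$, where $N=\sum_i\delta_i$ is the count and $E=\sum_i d(\xi_i)$ is the exposure.

\vspace{2mm}
\noindent\textbf{Finite Memory.}
Some regularity must be required of a statistic, since a Borel bijection codes any sample by one real number. We require only continuity.

\begin{definition}\label{def:memory}
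The model has \emph{finite memory} if there is an integer $k$ with the following property. For every $n$ there is a continuous map $T_n$ from samples of size $n$ to $\R^k$, such that samples with the same value of $T_n$ have proportional likelihood functions.
\end{definition}

\noindent\textbf{Posterior Update.}
A conjugate family with $k$ continuously updated hyperparameters provides a recursive state that predicts the next observation. Any such state gives finite memory.

\begin{lemma}\label{lem:state}
Let Assumptions~\ref{ass:x} and~\ref{ass:theta} hold. Let $\rho_0$ be a prior of full support under which all sample likelihoods are integrable, and let $\rho_t$ be the posterior. Suppose that $s_t=G_t(s_{t-1},o_t)\in\R^k$, with $s_0$ fixed and each $G_t$ continuous. If $\int\Lik(\theta;o)\rho_t(d\theta)$ is a function of $(t,s_t,o)$, then the model has finite memory.
\end{lemma}
The proof is in Appendix~\ref{app:state}.

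\vspace{2mm}
\noindent\textbf{Kernels.}
A \emph{kernel} is a real function $K$ on a product $\Theta\times X$ of sets. Its \emph{rows} are the functions $K(\theta,\cdot)$, its \emph{columns} are the functions $K(\cdot,\xi)$, and its \emph{rank} is the dimension of the span of its rows. The rank is also the supremum of the sizes of its invertible square submatrices.

\section{Classification for Continuous Demand}

This section proves the conjecture in the following form.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:x}, the model has finite memory if and only if $\Theta$ is a finite union of newsvendor families. Under Assumptions~\ref{ass:x} and~\ref{ass:theta}, it has finite memory if and only if $\Theta$ is a single newsvendor family, and then $k=2$ suffices.
\end{theorem}

There are three key steps: \textbf{1. Separating Exposure from Count} (Section~\ref{sec:step1}), \textbf{2. Rigidity of the Hazard Rate} (Section~\ref{sec:step2}), and \textbf{3. Gluing the Pieces} (Section~\ref{sec:step3}).

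\subsection{Key Step 1: Separating Exposure from Count}\label{sec:step1}

\begin{lemma}\label{lem:rank}
Let $X$ be path-connected and let $\ell$ be a kernel on $\Theta\times X$ with continuous rows. Suppose that for every $n$ there is a continuous $T_n:X^n\to\R^k$ such that $T_n(\xi_1,\dots,\xi_n)=T_n(\xi'_1,\dots,\xi'_n)$ implies that $\sum_i\ell(\theta,\xi_i)-\sum_i\ell(\theta,\xi_i')$ is free of $\theta$. Then $\ell$ has rank at most $k+2$.
\end{lemma}

Lemma~\ref{lem:rank} is proved in Appendix~\ref{app:rank}. Suppose that the model has finite memory, and apply the lemma to \eqref{eq:lik} twice:
\begin{enumerate}
\item Samples with every $\delta_i=0$ carry exposure alone. They show that $\Lambda$ has finite rank. Since $\partial_x$ is linear, $\lambda$ has finite rank.
\item Samples with every $\delta_i=1$ show that $\log\lambda-\Lambda$ has finite rank. Adding back the exposure leaves $\log\lambda$.
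\end{enumerate}
We conclude that
\begin{equation}\label{eq:both}
\text{both }\lambda\text{ and }\log\lambda\text{ have finite rank.}
\end{equation}
Each condition alone is easy to meet. The hazard $\theta_1+\theta_2x$ meets the first, and $e^{\theta_1+\theta_2x}$ meets the second. The next step shows how little satisfies both.

\subsection{Key Step 2: Rigidity of the Hazard Rate}\label{sec:step2}

The idea is to send the parameter to infinity, where one exponential dominates all the others. The real parameter set may be bounded, so we do this in complex space. The next lemma, proved in Appendix~\ref{app:growth}, shows that this is possible.

\begin{lemma}\label{lem:growth}
Let $Z\subseteq\C^r$ be the common zero set of a family of entire functions. If $Z\cap\R^r$ is infinite, then $\{\re\zeta:\zeta\in Z\}$ is unbounded.
\end{lemma}

In the following lemma $\Theta$ and $X$ are arbitrary sets. Theorem~\ref{thm:main} needs only $P=1$. The general case is used for discrete demand.

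\begin{lemma}\label{lem:rigid}
Let $L,P,Q$ be kernels of finite rank on $\Theta\times X$, with $P$ nowhere zero and $Pe^L=Q$. Then there are finite partitions $\{\Theta_i\}$ of $\Theta$ and $\{X_j\}$ of $X$ such that, on each $\Theta_i\times X_j$, the kernel $L$ is a function of $\theta$ plus a function of $\xi$. If all rows are measurable, the sets $X_j$ can be taken measurable.
\end{lemma}

\begin{proof}
\emph{Partitioning $X$.} Let $\V$ be the finite-dimensional space spanned by the constant $1$ and the rows of $L$, $P$ and $Q$. Call a nonempty set $Y\subseteq X$ \emph{irreducible} if it is not covered by the zero sets of finitely many nonzero elements of $\V|_Y$.

Every nonempty $Y$ has a finite partition into irreducible sets, by induction on $\dim\V|_Y$. If this dimension is $1$, then $\V|_Y$ consists of constants and $Y$ is irreducible. If $Y$ is not irreducible, take a covering by zero sets and make it disjoint. The restriction of $\V$ to each nonempty piece has smaller dimension, so the induction applies. All resulting sets are Boolean combinations of zero sets of elements of $\V$, which gives measurability. Partition $X$ in this way.

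\emph{A family of equations.} Fix an irreducible piece $Y$. Choose a basis $\Phi=(1,u_1,\dots,u_r)$ of $\V|_Y$, and put $u=(u_1,\dots,u_r)$ and $m=r+1$. On $\Theta\times Y$ we have
\[
L=\alpha(\theta)+\ip{a(\theta)}{u(\xi)},\qquad P=\ip{\mathbf p(\theta)}{\Phi(\xi)},\qquad Q=\ip{\mathbf q(\theta)}{\Phi(\xi)},
\]
with $\mathbf p(\theta)\ne0$. We claim that $a(\Theta)\subseteq\R^r$ is finite. Suppose that it is infinite.

For $\xi_1,\dots,\xi_{2m}\in Y$ and $\zeta\in\C^r$, let $\Delta(\zeta;\xi_1,\dots,\xi_{2m})$ be the determinant of the $2m\times2m$ matrix with rows
\[
\big(e^{\ip{\zeta}{u(\xi_j)}}\Phi(\xi_j),\ \Phi(\xi_j)\big),\qquad j=1,\dots,2m.
\]
The pairing is bilinear, so $\Delta$ is entire in $\zeta$. At $\zeta=a(\theta)$, the identity $Pe^L=Q$ says that this matrix annihilates the nonzero vector $(e^{\alpha(\theta)}\mathbf p(\theta),-\mathbf q(\theta))$. Hence $a(\Theta)$ lies in the common zero set $Z$ of all these determinants. By Lemma~\ref{lem:growth}, there are points $\zeta_n\in Z$ and a unit vector $w\in\R^r$ such that
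\[
|\re\zeta_n|\to\infty,\qquad \re\zeta_n/|\re\zeta_n|\to w.
\]

\emph{Choosing one equation.} We select $\xi_1,\dots,\xi_{2m}\in Y$ so that the numbers $\ip{w}{u(\xi_j)}$ are distinct and any $m$ of the vectors $\Phi(\xi_j)$ are linearly independent. Given $\xi_1,\dots,\xi_{j-1}$, list the following nonzero elements of $\V|_Y$:
\begin{itemize}
\item the functions $\ip{w}{u(\cdot)}-\ip{w}{u(\xi_i)}$ for $i<j$;
\item for each set of at most $m-1$ earlier points, one nonzero function that vanishes on that set.
\end{itemize}
By irreducibility there is a point $\xi_j$ at which none of them vanishes. The first group makes $\ip{w}{u(\xi_j)}$ a new value. The second keeps $\Phi(\xi_j)$ outside the span of any $m-1$ or fewer earlier vectors.

For these points, Laplace expansion along the first $m$ columns gives
\[
\Delta(\zeta)=\sum_{|J|=m}c_J\,e^{\ip{\zeta}{u_J}},\qquad u_J=\sum_{j\in J}u(\xi_j),\qquad
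c_J=\pm\det[\Phi(\xi_j)]_{j\in J}\,\det[\Phi(\xi_j)]_{j\notin J}\neq0.
\]
Let $J^\star$ consist of the $m$ indices with the largest values of $\ip{w}{u(\xi_j)}$. Then $\ip{w}{u_J-u_{J^\star}}<0$ for every $J\ne J^\star$, and therefore $\re\ip{\zeta_n}{u_J-u_{J^\star}}\to-\infty$. It follows that
\[
0=e^{-\ip{\zeta_n}{u_{J^\star}}}\Delta(\zeta_n)\longrightarrow c_{J^\star}\neq0.
\]
This contradiction proves the claim.

\emph{Partitioning $\Theta$.} Each of the finitely many pieces of $X$ has its own map $a$ with finite range. Partition $\Theta$ according to the values of all these maps. On each rectangle $a$ is constant, and $L=\alpha(\theta)+\ip{a}{u(\xi)}$ has the required form.
\end{proof}

\subsection{Key Step 3: Gluing the Pieces}\label{sec:step3}

\begin{lemma}\label{lem:glue}
Let $K>0$ be a kernel such that $K$ and $\log K$ have finite rank.
\begin{enumerate}
\item[(a)] If $X$ is connected and the rows are continuous, then the rows fall into finitely many classes of proportional functions.
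\item[(b)] If $\Theta$ is connected, the columns are continuous, and there are finitely many such classes, then there is only one class.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:rigid} with $L=\log K$, $P=1$ and $Q=K$. For $\theta,\theta'\in\Theta_i$, the ratio $K(\theta,\cdot)/K(\theta',\cdot)$ is constant on each $X_j$. It is a continuous function with finite range on a connected space, so it is constant.

(b) The class of $\theta'$ is defined by the equations $K(\theta,\xi)K(\theta',\xi')=K(\theta,\xi')K(\theta',\xi)$ for all $\xi,\xi'$, so it is closed. A connected space has no nontrivial finite partition into closed sets.
\end{proof}

\subsection{Putting All Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Finite memory gives \eqref{eq:both}. By Lemma~\ref{lem:glue}(a) with $K=\lambda$, the model is a finite union of newsvendor families. Under Assumption~\ref{ass:theta}, Lemma~\ref{lem:glue}(b) leaves one family.

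Conversely, suppose that there are $m$ families, with functions $d_1,\dots,d_m$. On the $j$th family the log-likelihood of a sample is
\[
\Big(\sum_i\delta_i\Big)\log\kappa(\theta)+\sum_i\delta_i\log\partial_xd_j(\xi_i)-\kappa(\theta)\sum_id_j(\xi_i).
\]
The $2m+1$ sums that occur form a continuous sufficient statistic. If $m=1$, the middle sum is free of $\theta$ and can be dropped.
\end{proof}

Two features of the model in \cite{CQXZZ} are therefore consequences of finite memory.

\begin{corollary}\label{cor}
Suppose that there is no context, that Assumptions~\ref{ass:x} and~\ref{ass:theta} hold, and that the model has finite memory.
\begin{enumerate}
\item[(a)] Under every prior, a stock-out makes the TS order stochastically larger.
\item[(b)] If $I=\Theta=(0,\infty)$ and $S_\theta(x)=S_1(x/\theta)$, then demand is Weibull with a known shape.
\end{enumerate}
\end{corollary}

\begin{proof}
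(a) With holding cost $h$ and penalty $p$, TS draws $\theta$ from the posterior and orders $d^{-1}\big(\kappa(\theta)^{-1}\log\frac{p+h}{h}\big)$. This order decreases in $\kappa$. A stock-out at $y$ reweights the posterior by $e^{-\kappa d(y)}$, a decreasing function of $\kappa$, and so makes $\kappa$ stochastically smaller.

(b) Normalize $\kappa(1)=1$. Then $\Lambda_1(x/\theta)=\kappa(\theta)\Lambda_1(x)$, so $\Lambda_1/\Lambda_1(1)$ is multiplicative. It is also continuous and increasing, and hence equals $x^\gamma$ for some $\gamma>0$.
\end{proof}

\section{Extension beyond Positive Continuous Densities}

We now remove Assumption~\ref{ass:x} in two ways. There is no context in this section.

\subsection{Unknown Support}

For uncensored data, the uniform distributions on $(0,\theta)$ have the sample maximum as a sufficient statistic. Censoring eliminates examples of this kind. Here $T_n$ need only be defined on samples that are possible under some parameter.

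\begin{theorem}\label{thm:support}
Let $f_\theta$ be positive and continuous on an interval $(l_\theta,b_\theta)\subseteq(0,\infty)$, and zero elsewhere. If the model has finite memory, then $l_\theta$ and $b_\theta$ take only countably many values. In particular, if $\Theta$ is connected and the endpoints are continuous maps into $[0,\infty]$, then the support is fixed and Theorem~\ref{thm:main} applies.
\end{theorem}
The proof is in Appendix~\ref{app:support}.

\subsection{Discontinuous, Discrete and Mixed Demand}

Let $\Pp_\theta$ be mutually absolutely continuous laws on $[0,\infty)$ with unbounded support. Fix $\theta_0$ and positive Borel versions of $f_\theta=d\Pp_\theta/d\Pp_{\theta_0}$. Put $S_\theta(x)=\Pp_\theta(D\ge x)$ and $\lambda_\theta=f_\theta/S_\theta$, so that \eqref{eq:lik} still holds. Let $\mathcal B$ be the common set of atoms, and let $\mu$ be the nonatomic part of $\Pp_{\theta_0}$. At an atom $x$, the discrete hazard is
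\[
q_\theta(x)=\Pp_\theta(D=x\mid D\ge x)=\lambda_\theta(x)\Pp_{\theta_0}(\{x\})\in(0,1).
\]
The standard product formula for a survival function reads
\begin{equation}\label{eq:product}
\Lambda_\theta(y)=\int_{[0,y)}\lambda_\theta\,d\mu-\sum_{x\in\mathcal B,\ x<y}\log(1-q_\theta(x)).
\end{equation}

Definition~\ref{def:memory} is vacuous for integer demand, where every statistic is continuous. We use the conclusion of Lemma~\ref{lem:rank} in its place.

\begin{definition}
The model has \emph{exponential form} if, for some versions of the densities, the kernel $\log\Lik(\theta;o)$ has finite rank.
\end{definition}

This condition is necessary for storing the log-likelihood ratios of $n$ observations, to bounded error, in $O(\log n)$ bits under any encoding. The short argument is at the end of Appendix~\ref{app:rank}.

\begin{definition}
A set of parameters is a \emph{piecewise newsvendor family} if there are a Borel partition $A_1,\dots,A_m$ of $[0,\infty)\setminus\mathcal B$, a partition $B_0,\dots,B_{m'}$ of $\mathcal B$, and a positive Borel function $\bar\lambda$ such that, on this set of parameters,
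\[
\lambda_\theta=\kappa_j(\theta)\bar\lambda\quad\mu\text{-a.e.\ on }A_j,\qquad
q_\theta=\pi_j(\theta)\quad\text{on }B_j\ \ (j\ge1),\qquad
q_\theta\text{ is free of }\theta\text{ on }B_0.
\]
\end{definition}

\begin{theorem}\label{thm:general}
The model has exponential form if and only if $\Theta$ is a finite union of piecewise newsvendor families. If Assumption~\ref{ass:theta} holds for versions of finite rank, then one such family suffices.
\end{theorem}

The atoms require a counterpart of Lemma~\ref{lem:rigid}, which is proved in Appendix~\ref{app:atoms}.

\begin{lemma}\label{lem:atoms}
Let $q:\Theta\times X\to(0,1)$ be such that $\log q$ and $\log(1-q)$ have finite rank. Then there are finite partitions of $\Theta$ and $X$ such that, on each rectangle, $q$ depends on at most one of its two variables. If $\Theta$ is connected and the columns are continuous, then $\Theta$ need not be partitioned.
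\end{lemma}

We prove Theorem~\ref{thm:general} in three steps. The first two assume exponential form.

\paragraph{Step 1: Separating Exposure from Count}
By \eqref{eq:lik}, both $\Lambda$ and $\log\lambda$ have finite rank. Hence $\log q$ has finite rank on $\Theta\times\mathcal B$. The jumps of $\Lambda_\theta$, and the $\mu$-density of its continuous part, depend linearly on $\Lambda_\theta$. By \eqref{eq:product}, $\log(1-q)$ has finite rank, and the functions $\lambda_\theta$ span a space of some finite dimension $R$ modulo $\mu$-null sets.

\paragraph{Step 2: Removing One Null Set}
Write $\log\lambda_\theta(x)=\ip{a(\theta)}{u(x)}$ with finite-dimensional vectors. Choose a countable $\Theta'\subseteq\Theta$ such that $a(\Theta')$ is dense in $a(\Theta)$. Outside one Borel $\mu$-null set $\mathcal N\supseteq\mathcal B$, the rows of $\lambda$ indexed by $\Theta'$ span a space of dimension at most $R$. Thus all minors of order $R+1$ of $e^{\ip{a}{u(x)}}$ vanish for $a\in a(\Theta')$ and $x\notin\mathcal N$. By continuity they vanish for $a\in a(\Theta)$. So $\lambda$ has finite rank on $\Theta\times\mathcal N^c$.

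\paragraph{Step 3: Putting All Together}
Apply Lemma~\ref{lem:rigid} to $(L,P,Q)=(\log\lambda,1,\lambda)$ on $\Theta\times\mathcal N^c$, and apply Lemma~\ref{lem:atoms} to $q$ on $\Theta\times\mathcal B$. Take a cell of the common refinement of the two partitions of $\Theta$. Let $\bar\lambda$ be the hazard of one of its members, and let the $A_j$ be the pieces of $\mathcal N^c$ together with $\mathcal N\setminus\mathcal B$. Let $B_0$ collect the pieces of $\mathcal B$ on which $q$ is free of $\theta$, and let the $B_j$ be the remaining pieces. This exhibits the cell as a piecewise newsvendor family. Under Assumption~\ref{ass:theta}, no partition of $\Theta$ is needed, by Lemma~\ref{lem:glue}(b) on each piece of $\mathcal N^c$ and by the last part of Lemma~\ref{lem:atoms}.

Conversely, on a piecewise newsvendor family choose the versions for which $\lambda_\theta=\kappa_j(\theta)\bar\lambda$ everywhere on $A_j$. By \eqref{eq:lik} and \eqref{eq:product}, up to a term that is free of $\theta$,
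\[
\log\Lik=\sum_{j=1}^m\big(N_j\log\kappa_j(\theta)-E_j\kappa_j(\theta)\big)+\sum_{j=1}^{m'}\big(N_j'\log\pi_j(\theta)+E_j'\log(1-\pi_j(\theta))\big).
\]
The counts are $N_j=\delta\mathbf 1[x\in A_j]$ and $N_j'=\delta\mathbf 1[x\in B_j]$. The exposures are $E_j=\int_{A_j\cap[0,x)}\bar\lambda\,d\mu$ and $E_j'=|B_j\cap[0,x)|$, which are finite because $S_\theta(x)>0$. The rank is therefore finite, and it remains finite on a finite union of families. \qed

\section{Examples}

\paragraph{The hypotheses of the conjecture are needed.}
Weibull demand with unknown scale and with shape in $\{1,2\}$ has finite memory but is not a single newsvendor family. So connectedness is needed. Next, for $\theta>0$, take the hazard $\theta(x-1)^2$ for $x\le1$ and $\theta^2(x-1)^2$ for $x>1$. The density is continuous, and two counts and two exposures are sufficient. The hazards are not proportional, so a single zero of the density already breaks the conjecture.

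\paragraph{Integer demand has no Weibull analogue.}
Under Assumption~\ref{ass:theta}, Theorem~\ref{thm:general} says that exponential form holds exactly when the functions $\theta\mapsto q_\theta(x)$ include only finitely many nonconstant ones. For $S_\theta(x)=e^{-\theta x^\gamma}$ on the nonnegative integers, $q_\theta(x)=1-e^{-\theta((x+1)^\gamma-x^\gamma)}$. Only the geometric case $\gamma=1$ qualifies.

\paragraph{There can be exponentially many pieces.}
Divide $(0,\infty)$ into $2^n$ intervals indexed by the sets $J\subseteq\{1,\dots,n\}$. For $\theta>0$, let the hazard be $\prod_{i\in J}(\theta+i)$ on interval $J$. As a function of $\theta$, each log-likelihood is a combination of $1,\theta,\dots,\theta^n$ and the $n$ functions $\log(\theta+i)$. The rank is at most $2n+1$, yet no two of the $2^n$ pieces can be merged.

\section{Conclusions}

We have proved the Braden--Freimer conjecture for positive continuous densities on a connected parameter space, and have classified the exceptions that appear without these hypotheses. The split between count and exposure, which drives the compensation mechanism of \cite{CQXZZ}, is the only way in which such a model can summarize censored sales in fixed dimension. Our results concern exact summaries, and they do not limit approximate inference or the regret of other learning policies. They also give no explicit upper bound on the number of pieces in Theorem~\ref{thm:general}. Finding the best bound in terms of the rank is a natural next question.

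\appendix
\section{Appendix}

\subsection{Extensions to Other Feedback}\label{app:other}

Suppose that each observation consists of a context $z$, such as a posted price, and a discrete response. Definition~\ref{def:memory} applies unchanged.

\begin{theorem}\label{thm:other}
Let $\mathcal Z$ be path-connected and $\Theta$ connected. Let the functions below be continuous in each variable separately.
\begin{enumerate}
\item[(a)] Poisson responses with mean $\nu_\theta(z)>0$ have finite memory if and only if $\nu_\theta(z)=\kappa(\theta)d(z)$.
\item[(b)] Binary responses with success probability $q_\theta(z)\in(0,1)$ have finite memory if and only if $q$ is free of $\theta$ or free of $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume finite memory. Apply Lemma~\ref{lem:rank} to samples whose responses all equal $0$, and then to samples whose responses all equal $1$.

In (a), this shows that $\nu$ and $\log\nu-\nu$ have finite rank. Lemma~\ref{lem:glue} gives the product form. Conversely, the total count and $\sum_id(z_i)$ are sufficient.

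In (b), it shows that $\log(1-q)$ and $\log q$ have finite rank. By the last part of Lemma~\ref{lem:atoms}, only finitely many distinct columns of $q$ are nonconstant. The contexts with a given nonconstant column form a closed set, and so do the contexts with constant columns. These sets partition the connected space $\mathcal Z$, so one of them is all of $\mathcal Z$. Conversely, in either case the number of successes is sufficient.
\end{proof}

\subsection{Proof for Lemma \ref{lem:state}}\label{app:state}

\begin{proof}
The state $s_n$ is a continuous function of the sample. Take two samples of size $n$ with the same state. Let $g$ and $g'$ be their likelihoods, normalized to have $\rho_0$-integral $1$. If both samples are followed by the same observations, their states remain equal. Multiplying the successive predictive likelihoods gives
\[
\int g\psi\,d\rho_0=\int g'\psi\,d\rho_0
\]
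for the likelihood $\psi$ of every continuation. Use each of the two original samples as the continuation. The identity then holds for $\psi=g$ and for $\psi=g'$, so $\int(g-g')^2d\rho_0=0$. Continuity and full support give $g=g'$. Hence $T_n=s_n$ satisfies Definition~\ref{def:memory}.
\end{proof}

\subsection{Proof for Lemma \ref{lem:rank}}\label{app:rank}

\begin{proof}
Fix $\theta_0$ and $\xi_0$, and define the centered kernel
\[
\ell^\circ(\theta,\xi)=\ell(\theta,\xi)-\ell(\theta_0,\xi)-\ell(\theta,\xi_0)+\ell(\theta_0,\xi_0).
\]
It suffices to show that $\ell^\circ$ has rank at most $k$. Otherwise, with $m=k+1$, some matrix $M=[\ell^\circ(\theta_i,\xi_j)]_{i,j=1}^m$ is invertible. The continuous map $\phi(\xi)=M^{-1}(\ell^\circ(\theta_i,\xi))_{i=1}^m$ sends $\xi_0$ to $0$ and $\xi_j$ to the unit vector $e_j$. Two samples with the same value of $T_n$ have the same sum of $\phi$.

Choose continuous paths $\gamma_j:\R\to X$ equal to $\xi_0$ on $(-\infty,0]$ and to $\xi_j$ on $[1,\infty)$. For an integer $N$ and $t\in[0,N]^m$, consider the sample
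\[
\sigma(t)=\big(\gamma_j(t_j-i)\big)_{1\le j\le m,\ 0\le i<N}\in X^{mN}.
\]
It depends continuously on $t$. The sum of $\phi$ over it equals
\[
\sum_{j=1}^m\Big(\lfloor t_j\rfloor e_j+\phi\big(\gamma_j(t_j-\lfloor t_j\rfloor)\big)\Big),
\]
which lies within a distance $C$ of $t$, where $C$ does not depend on $N$.

The Borsuk--Ulam theorem states that a continuous map from a $k$-sphere to $\R^k$ takes equal values at some antipodal pair. Apply it to $T_{mN}\circ\sigma$ on the sphere inscribed in $[0,N]^m$. We obtain $t,t'$ with $|t-t'|=N$ whose samples have equal sums of $\phi$. Hence $N\le2C$, which fails for large $N$.
\end{proof}

\noindent\textbf{Memory in bits.}
Suppose that a log-likelihood kernel, with no regularity assumed, has infinite rank. Then an invertible matrix $M$ as above exists for every $m$. Form samples of size $n$ from $t_j\le n/m$ copies of the $j$th observation, padded with the reference observation. Their log-likelihood ratios of $\theta_1,\dots,\theta_m$ against $\theta_0$ equal $Mt$ plus a vector that does not depend on $t$. A ball of fixed radius contains boundedly many of these lattice points. Recording the ratios to bounded error therefore takes $m\log_2n-O(1)$ bits. Since $m$ is arbitrary, $O(\log n)$ bits do not suffice.

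\subsection{Proof for Lemma \ref{lem:growth}}\label{app:growth}

\begin{proof}
We use three standard facts \cite{Chirka}. The common zero set of any family of entire functions is an analytic set. An analytic subset of $\C^r$ is a locally finite union of closed irreducible components. An entire function whose modulus attains its maximum over such a component is constant on that component.

Suppose that $\re\zeta$ is bounded on $Z$, and let $W$ be a component. The function $H(\zeta)=\exp(\sum_j\zeta_j^2)$ satisfies
\[
|H(\zeta)|=\exp\big(|\re\zeta|^2-|\im\zeta|^2\big).
\]
Hence $W\cap\{|H|\ge\varepsilon\}$ is compact for every $\varepsilon>0$. So $|H|$ attains its maximum over $W$, and $H$ is a nonzero constant on $W$. It follows that $W$ is compact. Each coordinate function now attains its maximum modulus on $W$, so $W$ is a point. Thus $Z$ is locally finite, and the bounded set $Z\cap\R^r$ is finite.
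\end{proof}

\subsection{Proof for Theorem \ref{thm:support}}\label{app:support}

\begin{proof}
For $c>0$, let $\Theta_c=\{\theta:l_\theta<c<b_\theta\}$. Call two members of $\Theta_c$ \emph{$c$-equivalent} if their hazards are proportional on $(0,c)$. We first show that there are finitely many $c$-classes.

Lemma~\ref{lem:rank}, applied to censored observations in $(0,c)$, shows that $\Lambda$ has finite rank on $\Theta_c\times(0,c)$. The row $\Lambda_\theta$ vanishes exactly on $(0,l_\theta]$, so rows with distinct left endpoints are linearly independent. Thus $l_\theta$ takes finitely many values on $\Theta_c$. For the parameters with a given value $l$, Key Step 1 applies to observations in $(l,c)$. Lemma~\ref{lem:glue}(a) then gives finitely many classes among them.

Every parameter lies in $\Theta_c$ for some rational $c$, so $l_\theta$ takes countably many values.

Now fix $\theta$ with $b=b_\theta<\infty$. Its cumulative hazard tends to infinity at $b$, while those of the members of $\Theta_b$ are finite there. So $\lambda_\theta$ is not proportional on $(0,b)$ to the hazard of any member of $\Theta_b$. Since there are finitely many $b$-classes, the same is true on $(0,c)$ for some rational $c\in(l_\theta,b)$. If $\theta'$ were $c$-equivalent to $\theta$ and had $b_{\theta'}>b$, it would belong to $\Theta_b$, contradicting the choice of $c$. Hence $b_\theta$ is the largest right endpoint in the $c$-class of $\theta$. There are countably many classes with rational $c$, so $b_\theta$ takes countably many values.

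Finally, a continuous map from a connected space into $[0,\infty]$ with countable range is constant.
\end{proof}

\subsection{Proof for Lemma \ref{lem:atoms}}\label{app:atoms}

We use the analytic cell decomposition theorem of \cite{DM}: every subset of $\R^n$ that is definable, with parameters, in $(\R_{\mathrm{an}},\exp)$ is a finite disjoint union of \emph{cells}, each of which is a definable connected real-analytic submanifold. An \emph{exponential sum} will mean a finite real combination of exponentials of real linear forms. Its zero set is definable, and finite intersections of definable sets are definable.

\begin{proof}
\emph{Common zero sets.} Let $Z\subseteq\R^n$ be the common zero set of an arbitrary family of exponential sums. We show by induction on dimension that $Z\cap C$ is a finite disjoint union of cells for every cell $C$. If all the functions vanish on $C$, this is clear. Otherwise one of them, $F$, does not. Since $C$ is a connected analytic manifold, $C\cap\{F=0\}$ has empty interior in $C$. This set is definable, so it is a finite, possibly empty, disjoint union of cells of lower dimension. The induction applies to each of them. Taking $C=\R^n$ shows that $Z$ itself is a finite disjoint union of cells.

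\emph{Reduction to manifolds.} Write $\log q=\ip{a(\theta)}{u(\xi)}$ and $\log(1-q)=\ip{\tilde a(\theta)}{\tilde u(\xi)}$. Put $\mathbf a=(a,\tilde a)$, $\mathbf u=(u,\tilde u)$ and
\[
F(\mathbf a,\mathbf u)=e^{\ip{a}{u}}+e^{\ip{\tilde a}{\tilde u}}-1.
\]
Define
\[
\mathcal U=\{\mathbf u:F(\mathbf a(\theta),\mathbf u)=0\text{ for all }\theta\},\qquad
\mathcal A=\{\mathbf a:F(\mathbf a,\mathbf u)=0\text{ for all }\mathbf u\in\mathcal U\}.
\]
These sets contain $\mathbf u(X)$ and $\mathbf a(\Theta)$ respectively. Both are finite disjoint unions of cells, and $F=0$ on $\mathcal A\times\mathcal U$. It suffices to show that $q=e^{\ip{a}{u}}$ depends on at most one variable on each product $C\times C'$ of these cells. The required partitions are then the preimages of the cells.

\emph{One product of cells.} Suppose that $q$ depends on both variables on $C\times C'$. Its two partial differentials are analytic and not identically zero, so both are nonzero at some point. Through this point choose smooth arcs $\mathbf a(s)$ in $C$ and $\mathbf u(t)$ in $C'$ such that $\partial_sq\neq0$ and $\partial_tq\neq0$ on an open rectangle of pairs $(s,t)$. On this rectangle the kernels
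\[
L=\log\frac{q}{1-q},\qquad P=\frac{\partial_sq}{q}=\ip{a'(s)}{u(t)},\qquad Q=\frac{\partial_sq}{1-q}=-\ip{\tilde a'(s)}{\tilde u(t)}
\]
have finite rank, $P$ is nowhere zero, and $Pe^L=Q$. Apply Lemma~\ref{lem:rigid}. In a finite partition of an interval, some part is dense in a subinterval. By continuity, the identity $L(s,t)+L(s',t')=L(s,t')+L(s',t)$ therefore holds on a smaller open rectangle. There $L=\alpha(s)+\beta(t)$, with $\alpha$ and $\beta$ continuous and strictly monotone.

With $v=e^{\alpha(s)}$ and $w=e^{\beta(t)}$, we obtain $-\log(1-q)=\log(1+vw)$, where $v$ and $w$ range over open intervals. For distinct $w$, the functions $v\mapsto\log(1+vw)$ are linearly independent, since their derivatives are rational functions with distinct poles. This contradicts the finite rank of $\log(1-q)$, and proves the first assertion.

\emph{Connected parameter space.} Fix a piece $X_j$. By the first assertion, only finitely many distinct rows of $q$ on $X_j$ are nonconstant. The parameters with a given nonconstant row form a closed set, and so do the parameters with constant rows. These sets partition $\Theta$, so one of them is all of $\Theta$. Hence $q$ depends on at most one variable on $\Theta\times X_j$.
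\end{proof}

\end{document}
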